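\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ul}{\underline{\ell}}

\title{Short Proofs for Learning from Label Proportions\\ with the Forward Correction Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions (LLP), a classifier is trained on bags of examples for which only the class frequencies are revealed. Zhang, Wang, and Scott reduced multiclass LLP to learning with label noise. Their main theoretical result has two parts, an excess risk bound and a generalization error bound, and we give a short proof of each. The first is obtained by integrating a linear inequality. For the second, one identity for suprema does the work of the symmetrization, vector contraction, and scalar contraction inequalities. The only theorem we import is McDiarmid's inequality. The argument also removes the term of the original bound that can blow up for ill-conditioned noise matrices.
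\end{abstract}

\section{Introduction}

\emph{Learning from label proportions} (LLP) asks for a classifier of individual examples when the training labels are available only as frequencies within bags. Building on the binary method of Scott and Zhang \cite{SZ}, Zhang, Wang, and Scott \cite{ZWS} treat the index of a bag within a group of bags as a noisy label. Every group then has its own noise transition matrix, and one minimizes a weighted sum of the forward correction (FC) losses of Patrini et al.\ \cite{Patrini}.

Two theorems support this method. The \emph{excess risk bound} \cite[Theorems 5 and 7]{ZWS} says that nearly minimizing the weighted FC risk nearly minimizes the clean classification error. Its proof follows Steinwart \cite{Steinwart}: it establishes uniform calibration, forms the calibration function, passes to its Fenchel--Legendre biconjugate, applies Jensen's inequality, and sums over the matrices. The continuity and strict monotonicity of the biconjugate are further facts on which it relies. The \emph{generalization error bound} \cite[Theorem 11]{ZWS} says that the weighted FC risk can be estimated uniformly over kernel and neural network classes. Its proof uses symmetrization with a ghost sample, a vector contraction inequality resting on Szarek's sharp Khintchine inequality \cite{Szarek}, and five rules for weighted Rademacher averages. One of those rules is a second contraction inequality with its own induction.

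We prove both theorems with less machinery. For the first, we bound the pointwise surrogate regret from below by \emph{affine} functions of the pointwise $0$-$1$ regret. Such bounds survive integration unchanged, and all the matrices are handled together. For the second, we replace the centered loss of each data point directly by a Gaussian linear form. One identity, equation \eqref{eq:Phi}, removes the centering, the loss, and the activation functions. No ghost sample, Rademacher variables, Khintchine inequality, or Gaussian comparison theorem is needed.

\medskip\noindent{\bf Additional related work:}
Excess risk bounds through convex minorants go back to \cite{Zhang04,BJM}. Zhang, Lee, and Agarwal \cite{ZLA} treat label noise for strongly proper losses. Bao and Takatsu \cite{BT} treat strictly proper losses through the Savage representation and moduli of convexity, neither of which we need. The ingredients of our first proof are familiar: compactness, as in \cite{ZWS}; the plug-in inequality, as in \cite{DGL,ZWS}; and splitting the regret at a threshold, as in \cite{BJM}.

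The work closest to our second proof is that of Maurer \cite{Maurer}. The device of replacing one summand at a time and exchanging two candidate maximizers is taken from Meir and Zhang's proof \cite{MZ} of the contraction principle \cite{LT}. Maurer extended it to vectors, and observed that Gaussian multipliers give the constant $\sqrt{\pi/2}$. The shortest earlier route we know to the generalization bound chains three results: symmetrization, Maurer's inequality for the loss, and scalar contraction for the activations. That chain also yields our Lemma~\ref{lem:compare}, so its inequalities are not new. Our contribution is to do the centering inside the replacement step, which makes the three arguments one. The kernel computation and the recursion over layers are standard \cite{BM,ZLWJ}, and we include them in full.

\medskip\noindent{\bf Contributions and Outline:}
Section~\ref{sec:fc} fixes notation. Section~\ref{sec:cal} states the excess risk bound, allowing losses that take infinite values. Section~\ref{sec:gen} states the generalization error bound and compares it with the original. Appendices~\ref{app:cal} and~\ref{app:gen} contain the proofs, which use no result of \cite{ZWS}.

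\section{Label Noise and the Forward Correction Loss}\label{sec:fc}

Fix a feature space $\cX$ and labels $\cY=\{1,\dots,C\}$, with $C\ge2$. Write $\Delta^C$ for the probability simplex and $\cF$ for the set of measurable maps $\cX\to\Delta^C$. For $(X,Y)\sim P$, let $\eta(x)\in\Delta^C$ be the conditional law of $Y$ given $X=x$.

A column-stochastic matrix $T$ produces a noisy label $\tilde Y$, drawn from column $Y$ of $T$. The law of $(X,\tilde Y)$ is denoted $P_T$. Under it, the conditional law of $\tilde Y$ given $X=x$ is $T\eta(x)$.

\begin{definition}
For a loss $\ell:\Delta^C\times\cY\to(-\infty,\infty]$, put $\ul(q,p)=\sum_c p_c\,\ell(q,c)$, with $0\cdot\infty=0$. The loss is \textbf{strictly proper} if $\ul(p,p)<\ul(q,p)$ whenever $q\ne p$. Its \textbf{forward correction} by $T$ is $\ell_T(q,c)=\ell(Tq,c)$.
\end{definition}

The risk of $f\in\cF$ is $\cR_{\ell,P}(f)=\EE_P\,\ell(f(X),Y)$, and a star on a risk denotes its infimum over $\cF$. We reserve $L$ for the $0$-$1$ loss, under which $q$ predicts the first index at which $q$ is largest.

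\begin{definition}
Given column-stochastic matrices $T_1,\dots,T_N$ and weights $w\in\Delta^N$, the \textbf{weighted FC risk} is $\widetilde\cR(f)=\sum_{i=1}^N w_i\,\cR_{\ell_{T_i},P_{T_i}}(f)$.
\end{definition}

\section{Calibration Analysis for the Weighted Risk}\label{sec:cal}

The first theorem transfers guarantees from the noisy surrogate problem to the clean classification problem.

\begin{theorem}\label{thm:cal}
Suppose that $\ell$ is continuous and strictly proper, that $T_1,\dots,T_N$ are invertible and column-stochastic, and that $w\in\Delta^N$. There is a continuous, convex, strictly increasing bijection $\theta:[0,\infty)\to[0,\infty)$ such that, for every $P$ and every $f\in\cF$,
\[
\theta\bigl(\cR_{L,P}(f)-\cR_{L,P}^*\bigr)\le\widetilde\cR(f)-\widetilde\cR^*.
\]
\end{theorem}

This gives Theorem 7 of \cite{ZWS}. Taking $N=1$ and applying $\theta^{-1}$ gives their Theorem 5. Both of those statements assume finite surrogate Bayes risks, and the proof shows that this holds automatically.

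\section{Generalization with Multiple Noise Transition Matrices}\label{sec:gen}

We now describe the data from which $\widetilde\cR$ is estimated, and then bound the error of the estimate.

\subsection{The Sample and the Empirical Risk}

Let $\alpha_i(c)=P_{T_i}(\tilde Y=c)$. The sample $S$ consists of independent points $X_{i,c,j}\sim P_{T_i}(\cdot\mid\tilde Y=c)$, for $i\le N$, $c\in\cY$, and $j\le n_{i,c}$. In the reduction from LLP, the points with indices $(i,c)$ form bag $c$ of group $i$.

Predictors take values in a set of scores $\cV\subset\RR^C$. An inverse link $\psi^{-1}:\cV\to\Delta^C$ turns scores into probabilities. Its injectivity is never used, so it may be the softmax on all of $\RR^C$. Put $\lambda_i(v,c)=\ell_{T_i}(\psi^{-1}(v),c)$. For $g:\cX\to\cV$, the empirical risk is
\[
\hat\cR_{w,S}(g)=\sum_{i=1}^N\sum_{c=1}^C\sum_{j=1}^{n_{i,c}}
\frac{w_i\alpha_i(c)}{n_{i,c}}\,\lambda_i\bigl(g(X_{i,c,j}),c\bigr).
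\]
Conditioning on $\tilde Y$ shows that its mean is $\widetilde\cR(\psi^{-1}\circ g)$, which we abbreviate to $\widetilde\cR(g)$.

\subsection{Generalization Error Bound}

The two hypothesis classes are those of \cite{ZWS}.

\begin{definition}
Let $\cH$ be a reproducing kernel Hilbert space whose kernel $\kappa$ satisfies $\|\kappa(\cdot,x)\|_\cH\le K$ for all $x$. The \textbf{kernel class} is $\cG_1=\{f\in\cH:\|f\|_\cH\le R\}^C$.
\end{definition}

\begin{definition}
Let $\cX\subset\{x\in\RR^d:\|x\|_2\le\rho\}$, and let $\mu:\RR\to\RR$ be $1$-Lipschitz. Set
\[
\cN_1=\{\langle v,\cdot\rangle:\|v\|_2\le\beta\},\qquad
\cN_{l+1}=\Bigl\{\sum_{j=1}^d v_j\,\mu\circ f_j:\ \|v\|_1\le\beta,\ f_j\in\cN_l\Bigr\},
\]
and assume $0\in\mu\circ\cN_l$ for every $l$. The \textbf{network class} of depth $m$ is $\cG_2=(\cN_m)^C$.
\end{definition}

In \cite{ZWS} the bound on the inputs is stated in Proposition 31, through which the network case is proved. Appendix~\ref{app:rem} shows that it cannot be omitted. Like \cite{ZWS}, we take suprema over these classes to be measurable. This is automatic for networks and for separable $\cH$.

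\begin{theorem}\label{thm:gen}
Let $q\in\{1,2\}$. Suppose that every $g\in\cG_q$ takes values in $\cV$ and satisfies $\sup_x\|g(x)\|_2\le A_q$. Suppose also that every $\lambda_i(\cdot,c)$ is $\Lambda$-Lipschitz for the Euclidean norm. Then for $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\sup_{g\in\cG_q}\bigl|\hat\cR_{w,S}(g)-\widetilde\cR(g)\bigr|
\le\Lambda\Bigl(A_q\sqrt{2\log\tfrac2\delta}+CB_q\Bigr)
\sqrt{\sum_{i=1}^N\sum_{c=1}^C\frac{w_i^2\alpha_i(c)^2}{n_{i,c}}},
\]
where $B_1=\sqrt{2\pi}\,RK$ and $B_2=\sqrt{2\pi}\,\rho\,2^{m-1}\beta^m$.
\end{theorem}

To recover Theorem 11 of \cite{ZWS}, let $|\lambda_i|$ be the best common Lipschitz constant of the maps $\lambda_i(\cdot,c)$, and let $|\lambda_i|_0=\max_c|\lambda_i(0,c)|$. Take $\Lambda=\max_i|\lambda_i|$ and use
\[
\alpha_i(c)\le1,\qquad \Lambda A_q\le\max_i\bigl(|\lambda_i|A_q+|\lambda_i|_0\bigr).
\]
As \cite{ZWS} points out, $|\lambda_i|_0$ can be arbitrarily large for the cross-entropy loss when $T_i$ has a small row sum. That term is absent from Theorem~\ref{thm:gen}.

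The original theorem leaves $B_q$ unspecified. Its proof gives the values above with $2\sqrt2$ in place of the smaller factor $\sqrt{2\pi}$. (The displays in Propositions 27 and 31 of \cite{ZWS} show no such factor, because the $2$ from Lemma 23 and the $\sqrt2$ from Lemma 25 are not carried through.)

\section{Conclusions and Future Work}

The guarantees of \cite{ZWS} follow from one compactness argument, one identity for suprema, and bounded differences. As in the original, the function $\theta$ comes with no rate for a general loss, and the matrices $T_i$ and priors $\alpha_i$ are treated as known. A natural next step is an equally short analysis in which they are estimated from the observed proportions.

\appendix

\section{Proofs for Section~\ref{sec:cal}}\label{app:cal}

\subsection{Proof of Theorem~\ref{thm:cal}}

We first take $\ell$ to be real-valued, as in the definitions of \cite{ZWS}.

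\begin{proof}
For $p,q\in\Delta^C$, let $j$ and $k$ be the labels predicted by $p$ and $q$ respectively, and put
\[
z(p,q)=p_j-p_k,\qquad
D(p,q)=\sum_iw_i\bigl[\ul(T_iq,T_ip)-\ul(T_ip,T_ip)\bigr].
\]
When $\eta(x)=p$, these are the extra conditional $0$-$1$ and surrogate risks of reporting $q$ instead of $p$. Both are nonnegative, so $\eta$ minimizes both risks and
\begin{equation}\label{eq:regrets}
\cR_{L,P}(f)-\cR_{L,P}^*=\EE\,z(\eta(X),f(X)),\qquad
\widetilde\cR(f)-\widetilde\cR^*=\EE\,D(\eta(X),f(X)).
\end{equation}
We have $z\le1$. Since $q_k\ge q_j$, we also have $z\le(p_j-q_j)+(q_k-p_k)\le\|p-q\|_1$.

The function $D$ is continuous. It is positive for $p\ne q$, because $\ell$ is strictly proper and each $T_i$ is injective. By compactness, for $0<s\le1$,
\[
m(s):=\min\Bigl\{1,\ \inf_{\|p-q\|_1\ge s}D(p,q)\Bigr\}>0.
\]
For all $p$ and $q$,
\begin{equation}\label{eq:linear}
m(s)\bigl(z(p,q)-s\bigr)\le D(p,q).
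\end{equation}
Indeed, if $z\le s$ the left side is at most $0$. Otherwise $\|p-q\|_1\ge s$, and the left side is at most $m(s)\le D(p,q)$. Integrating \eqref{eq:linear} and using \eqref{eq:regrets} gives the required inequality with
\[
\theta(t)=\sup_{0<s\le1}m(s)\max\{t-s,0\}.
\]
As a finite supremum of convex $1$-Lipschitz functions, $\theta$ is convex and continuous. It vanishes at $0$ and is positive for $t>0$. For $0\le t<t'$, convexity gives $\theta(t)\le(t/t')\,\theta(t')$, so $\theta$ is strictly increasing and unbounded.
\end{proof}

\subsection{Extension to Infinite Losses}

The proof above only needs $D$ to be lower semicontinuous and $H(p):=\ul(p,p)$ to be bounded. We check both when $\ell$ is continuous with values in $(-\infty,\infty]$, as the log loss is.

By compactness $\ell$ is bounded below, so after adding a constant we may assume $\ell\ge0$. Then $\ul(q,p)=\sup_{M>0}\sum_cp_c\min\{\ell(q,c),M\}$ is jointly lower semicontinuous. Strict properness forces $\ul(q,q)<\infty$, so $\ell(q,\cdot)$ is finite when $q$ is interior. By continuity in $q$, the function $H$ is the infimum of the finite linear functions $\ul(q,\cdot)$ over interior $q$. Hence $H$ is bounded and upper semicontinuous, and $D$ is lower semicontinuous. \qed

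\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\subsection{A Comparison Lemma}

Part (a) of the next lemma removes the loss, and part (b) removes an activation.

\begin{lemma}\label{lem:compare}
Let $\cG$ be a uniformly bounded class of maps $\cX\to\RR^r$. Let $X_1,\dots,X_n,\gamma_1,\dots,\gamma_n$ be independent, with each $\gamma_k$ standard Gaussian in $\RR^r$. Let $u_k$ be a real $b_k$-Lipschitz function on a set containing the values of $\cG$. Then
\begin{align}
\EE\sup_{g\in\cG}\sum_k\bigl[u_k(g(X_k))-\EE u_k(g(X_k))\bigr]
&\le\EE\sup_{g\in\cG}\sum_k\sqrt{2\pi}\,b_k\langle\gamma_k,g(X_k)\rangle,\tag{a}\\
\EE\sup_{g\in\cG}\sum_k\gamma_k\,u_k(g(X_k))
&\le\EE\sup_{g\in\cG}\sum_kb_k\gamma_k\,g(X_k)\qquad\text{if }r=1.\tag{b}
\end{align}
\end{lemma}

\begin{proof}
In either inequality, let $U(g)$ and $V(g)$ be the $k$-th summands on the left and right. Their randomness comes only from the pair $(X_k,\gamma_k)$. Replace the summands one at a time, conditioning on the other pairs. It then suffices to show that
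\[
\EE\sup(\varphi+U)\le\EE\sup(\varphi+V),
\]
where the fixed bounded function $\varphi:\cG\to\RR$ is the sum of the other terms. For bounded $v:\cG\to\RR$, define
\begin{equation}\label{eq:Phi}
\Phi(v):=\tfrac12\sup(\varphi+v)+\tfrac12\sup(\varphi-v)
=\tfrac12\sup_{g,h\in\cG}\bigl\{\varphi(g)+\varphi(h)+|v(g)-v(h)|\bigr\}.
\end{equation}
The two expressions agree because $g$ and $h$ can be exchanged. Since $V$ and $-V$ have the same law, $\EE\Phi(V)=\EE\sup(\varphi+V)$.

For (b), $U$ is symmetric too, and $|U(g)-U(h)|\le|V(g)-V(h)|$. Thus
\[
\EE\sup(\varphi+U)=\EE\Phi(U)\le\EE\Phi(V).
\]

For (a), write $U=Z-\EE Z$ with $Z(g)=u_k(g(X_k))$. Since $\EE|\langle\gamma_k,y\rangle|=\sqrt{2/\pi}\,\|y\|_2$,
\[
2|Z(g)-Z(h)|\le2b_k\|g(X_k)-h(X_k)\|_2=\EE_{\gamma_k}|V(g)-V(h)|.
\]
Therefore
\[
\EE\sup(\varphi+U)
\le\tfrac12\EE\sup(\varphi+2Z)+\tfrac12\sup(\varphi-2\EE Z)
\le\EE\Phi(2Z)\le\EE\Phi(V).
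\]
The first step is subadditivity of the supremum. The other two use $\sup\EE\le\EE\sup$, in the first and second expression of \eqref{eq:Phi} respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

We use McDiarmid's inequality \cite{McD} in the following form. If a function $F$ of independent variables changes by at most $c_k$ when the $k$-th variable alone is changed, then with probability at least $1-\varepsilon$,
\[
F\le\EE F+\Bigl(\tfrac12\log\tfrac1\varepsilon\,\sum_kc_k^2\Bigr)^{1/2}.
\]

\begin{proof}
Index the sample by $k=(i,c,j)$, and put $a_k=w_i\alpha_i(c)/n_{i,c}$. The last square root in the theorem is then $\|a\|_2$. Let
\[
F_\pm=\sup_{g\in\cG_q}\pm\bigl(\hat\cR_{w,S}(g)-\widetilde\cR(g)\bigr).
\]
Changing $X_k$ changes $F_\pm$ by at most $2\Lambda A_qa_k$. So with probability at least $1-\delta$, both signs satisfy
\[
F_\pm\le\EE F_\pm+\Lambda A_q\|a\|_2\sqrt{2\log(2/\delta)}.
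\]
It remains to prove that $\EE F_\pm\le\Lambda CB_q\|a\|_2$.

For real-valued $f$ put $\Gamma(f)=\sum_ka_k\gamma_kf(X_k)$, with independent standard Gaussian scalars $\gamma_k$. For a class $\cN$ of such functions put $W(\cN)=\EE\sup_{f\in\cN}\Gamma(f)$. Each $\cG_q$ is a product $\cN^C$. Apply Lemma~\ref{lem:compare}(a) with $u_k=\pm a_k\lambda_i(\cdot,c)$ and $b_k=\Lambda a_k$, and maximize over the $C$ coordinates separately. This gives
\begin{equation}\label{eq:mean}
\EE F_\pm\le\sqrt{2\pi}\,\Lambda\,C\,W(\cN).
\end{equation}

If $\cN$ is the ball of radius $R$ in $\cH$, the reproducing property and Cauchy--Schwarz give
\[
W(\cN)=R\,\EE\Bigl\|\sum_ka_k\gamma_k\,\kappa(\cdot,X_k)\Bigr\|_\cH
\le R\Bigl(\sum_ka_k^2\,\EE\|\kappa(\cdot,X_k)\|_\cH^2\Bigr)^{1/2}\le RK\|a\|_2.
\]
With \eqref{eq:mean}, this settles $q=1$.

The same computation in $\RR^d$ gives $W(\cN_1)\le\beta\rho\|a\|_2$. Since $\Gamma$ is linear,
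\[
\sup_{\cN_{l+1}}\Gamma\le\beta\sup_{\mu\circ\cN_l}|\Gamma|
\le\beta\Bigl(\sup_{\mu\circ\cN_l}\Gamma+\sup_{\mu\circ\cN_l}(-\Gamma)\Bigr),
\]
where the last two suprema are nonnegative because $0\in\mu\circ\cN_l$. Each $\cN_l$ is uniformly bounded, since the inputs are bounded. The symmetry of $\Gamma$ and Lemma~\ref{lem:compare}(b), with $u_k=a_k\mu$, now give
\[
W(\cN_{l+1})\le2\beta\,W(\mu\circ\cN_l)\le2\beta\,W(\cN_l).
\]
Hence $W(\cN_m)\le\rho\,2^{m-1}\beta^m\|a\|_2$, and \eqref{eq:mean} settles $q=2$.
\end{proof}

\section{Remarks on the Bound on the Inputs}\label{app:rem}

This example is not used in the proofs. It shows that the network case fails if only the outputs are bounded.

Take $\cX=\RR$, $C=m=2$, $\beta=1$, and $\mu=\sin$, so that $A_2=\sqrt2$. Use the cross-entropy loss with $N=1$, $T_1=I$, and $n$ points per class. Let $Y$ be uniform and independent of $X$, so that every predictor has risk at least $\log2$. Let $X$ be uniform on $\{tx_1,\dots,tx_J\}$, where the $x_j$ are linearly independent over $\mathbb{Q}$.

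For large $t$, Kronecker's theorem shows that the functions $f(x)=\sin(\omega x)$ with $|\omega|\le1$ match every sign pattern on this set to within $0.1$. The sample points are distinct with probability at least $1-2n^2/J$. In that event some $g=(f,-f)\in\cG_2$ has empirical risk at most $\log(1+e^{-1.8})<\log2-\frac12$. Since $n$ and $J$ are arbitrary, no constant $B_2$ depending only on $\cG_2$ can work.

\end{document}
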